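# Under a Poincaré Inequality, the Data Covariance Predicts Average-Case Kernel Learning Curves at All Subexponential Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hermite eigenstructure ansatz predicts how kernel regression learns a dataset by treating the data as Gaussian. We prove a version of it for non-Gaussian data. For a Gaussian kernel of any width, the trace-weighted logarithmic error of the predicted eigensystem is governed by the gap between the predicted and true spectral entropies. Our central inequality bounds this gap, in every dimension and with no limit taken, whenever the whitened data obey a Poincaré inequality. All log-concave distributions qualify.

We then take such data, with bounded Poincaré constant and covariance $\Sigma$, and Gaussian process targets with radial covariance. Whenever $1\ll\log n\ll\operatorname{Tr}\Sigma/\|\Sigma\|$, the data covariance predicts the learning curves of Bayes-optimal regression and of suitably regularized Laplace kernel regression. The prediction holds up to a vanishing additive error and a factor $n^{o(1)}$ in the sample size $n$. For Matérn targets in dimension $d$ with $\log n\ge(\log d)^2$, we obtain the risk in closed form, with its exact prefactor. The range is sharp: for isotropic data, the prediction extends to all exponential sample sizes if and only if the data are asymptotically Gaussian in Wasserstein distance.

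## 1 Introduction

A theory of learning can be applied to real data only if it depends on the data through a few measurable statistics. Karkada et al. (2025) proposed such a theory for kernel ridge regression (KRR). Their *Hermite eigenstructure ansatz* (HEA) writes down a kernel's eigensystem from the data covariance alone, and it predicts learning curves on image datasets well. Their proofs cover Gaussian data in the limit of a wide or fast-decaying kernel. They leave two questions open. What should it mean for data to be "Gaussian enough"? And can the errors be controlled along the whole path from data statistics to test risk?

The usual approach expands the kernel in polynomials and treats one degree at a time. Its estimates deteriorate with the degree, which confines it to sample sizes polynomial in the dimension. Yet the eigenstructure experiments of Karkada et al. have effective dimensions between about 7 and 40. At a few thousand samples, $\log n$ is already comparable to the dimension. It is therefore natural to ask how far along the learning curve a Gaussian model of the data can be trusted.

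We answer this without expanding the kernel. We study the *entropy of its spectrum*, which accounts for all polynomial degrees at once. The covariance bounds this entropy from above for every distribution. We show that a Poincaré inequality supplies a corresponding bound from below, and that the entropy determines the sample complexity.

Our contributions are the following.

- For the Gaussian kernel, we express the trace-weighted logarithmic error of the ansatz through one number, the entropy deficit (Theorem 1).
- Under a Poincaré inequality, we bound the deficit at every width and dimension (Theorem 2), and we bound the fluctuations of the spectrum around its entropy (Theorem 3). No independence, symmetry or moment matching is assumed.
- For such data and radial Gaussian process targets, we predict learning curves on a logarithmic sample axis at all subexponential sample sizes (Theorem 4 and Corollary 5).
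- For isotropic data of this kind, we determine exactly when the prediction survives at exponential sample sizes (Theorem 7).

## 2 Research Context and Related Works

**Kernel spectra on anisotropic Gaussian data.** Zhu et al. (1997) diagonalized the Gaussian kernel on a Gaussian measure. For polynomial kernels, Wortsman & Loureiro (2025) found the eigenvalues up to constants. Rizzi et al. (2026) made them asymptotically exact and derived the risk for power-law data at polynomial sample sizes. Paquette et al. (2026) treat polynomial random features.

**Learning curves and universality.** Precise learning curves at polynomial sample sizes are known on the sphere (Ghorbani et al., 2021; Xiao et al., 2022). Misiakiewicz & Saeed (2024) give risk formulas under hypotheses on the kernel's eigenfunctions. Insensitivity to the input distribution is known for kernel matrices at linear sample sizes (El Karoui, 2010), for their global spectra at polynomial sample sizes with independent entries (Dubova et al., 2023), and for KRR at quadratic sample sizes under moment matching (Pandit et al., 2024). These results resolve constant factors in $n$, which ours do not. We know of no earlier result that reaches all subexponential sample sizes or locates where universality ends.

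**Spectral entropy.** The entropy of a kernel spectrum was studied by Bach (2023), and its exponential is the Vendi score (Friedman & Dieng, 2023). For Gaussian kernels on Gaussian data, Khartov & Limar (2021) obtain approximation complexity by writing the log-eigenvalue as a sum of independent variables, an idea related to Schumacher's (1995) compression theorem. Theorem 3 dispenses with independence. It resembles the concentration of information of Bobkov & Madiman (2011).

**Tools from quantum information.** The Gaussian kernel's feature covariance is a mixture of coherent states. Theorem 1 combines known ideas: Gaussian maximality of entropy (Holevo et al., 1999), the deficit as a measure of non-Gaussianity (Genoni et al., 2008), the coupling of Nussbaum & Szkoła (2009), and Pinsker's second inequality (see Barron, 1986). Theorem 2 uses the quantum de Bruijn identity (König & Smith, 2014), Personick's (1971) estimator and a biased Cramér–Rao bound (compare Liu & Yuan, 2016). Ledoux et al. (2015) control classical entropy by a related semigroup argument. To our knowledge, Theorems 2 and 3 are new.

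## 3 Preliminaries

Inputs $x$ follow a centered measure $\mu$ on $\mathbb R^d$ with covariance $\Sigma=U\Gamma U^\top$, whose eigenvalues are $\gamma_1\ge\dots\ge\gamma_d>0$. We choose units so that $\operatorname{Tr}\Sigma=1$. The whitened principal coordinates are $z=\Gamma^{-1/2}U^\top x$. Two effective dimensions will appear:
$$d_*=1/\gamma_1,\qquad d_{\rm ent}=\exp\Big(\sum_i\gamma_i\log(1/\gamma_i)\Big),\qquad d_*\le d_{\rm ent}\le d .$$

**Definition 1 (Poincaré data).** We call $\mu$ *$\kappa$-Poincaré* if $\operatorname{Var}g(z)\le\kappa\,\mathbb E|\nabla g(z)|^2$ for every Lipschitz function $g$.

Necessarily $\kappa\ge1$, and Gaussian data have $\kappa=1$. Every log-concave measure qualifies with a universal $\kappa$ (Bizeul et al., 2026, Theorem 1.1). If $z$ is an $M$-Lipschitz function of a standard Gaussian vector, then $\kappa=M^2$ works, so the data may lie on a manifold.

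### 3.1 Kernels, targets and risk

Let $K_t(x,x')=e^{-t|x-x'|^2/2}$ be the Gaussian kernel of width $t^{-1/2}$. Its eigenvalues on $L^2(\mu)$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_k$. The eigenvalues sum to one, so we may define
$$S(t)=\sum_k\lambda_k\log(1/\lambda_k).$$

A *radial kernel* is a mixture $K_\nu=\int K_t\,\nu(dt)$ over a probability measure $\nu$ on $(0,\infty)$. By Schoenberg (1938), these are the normalized continuous kernels that depend only on distance, vanish at infinity and are positive semidefinite in every dimension. The Matérn kernel of smoothness $a$ and width $\sigma$ has $\nu(dt)\propto t^{-1-a}e^{-1/(2\sigma^2t)}dt$. The case $a=1/2$ is the Laplace kernel $e^{-|x-x'|/\sigma}$.

The target $f_*$ is a centered Gaussian process with covariance $K_\nu$. We observe it at $n$ independent inputs, with independent $\mathcal N(0,\epsilon^2)$ noise and $\epsilon\ge0$. The risk of an estimator is $\mathbb E\|\hat f-f_*\|_\mu^2$, averaged over all the randomness. We write $\mathcal E_{\rm opt}(n)$ for the smallest risk of any estimator. It is attained by KRR with kernel $K_\nu$ and ridge $\epsilon^2$.

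We also treat learners that do not know $\nu$.

**Definition 2 (Rich kernel).** A continuous kernel $K$ is *rich*, with constants $A>0$ and $p>1$, if on the support of $\mu$ we have $K(x,x)\le1$ and the kernel
$$K-\int_0^\infty A(1+t)^{-p}e^{-p/t}K_t\,dt$$
is positive semidefinite.

Laplace and Matérn kernels are rich. On the unit sphere, so is any normalized dot-product kernel whose Taylor coefficients are bounded below by a power law. We write $\mathcal E_K(n)$ for the risk of $\hat f(x)=\mathbf k_x^\top(\mathbf K+\delta I)^{-1}\mathbf y$ with kernel $K$ and ridge $\delta=e^{\sqrt{\log n}}$.

### 3.2 The Hermite eigensystem at finite width

For $u>0$, define $\beta>0$ and $q=e^{-\beta}$ by $u=q/(1-q)^2$, or equivalently $2\cosh\beta-2=1/u$. Put $\tau=(1+4u)^{1/4}$. A subscript $i$ means that these quantities are evaluated at $u_i=t\gamma_i$.

**Definition 3 (Finite-width Hermite eigensystem).** With $h_m$ the normalized Hermite polynomials and $\alpha\in\mathbb N_0^d$, let
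$$\bar\lambda_\alpha=\prod_i(1-q_i)q_i^{\alpha_i},\qquad \bar\phi_\alpha=\prod_i\tau_i^{1/2}e^{-(\tau_i^2-1)z_i^2/4}\,h_{\alpha_i}(\tau_iz_i).$$

This is the exact eigensystem of $K_t$ on $\mathcal N(0,\Sigma)$ (Zhu et al., 1997). It reduces to the HEA when the $u_i$ are small. The eigenfunctions tend to Hermite polynomials, and $\log\bar\lambda_\alpha$ is within $2u_1(t+|\alpha|)$ of the logarithm of the HEA eigenvalue $e^{-t}\prod_iu_i^{\alpha_i}$.

Its entropy depends only on the covariance:
$$\bar S(t)=\sum_is(t\gamma_i),\qquad s(u)=\log\frac1{1-q}+\frac{\beta q}{1-q},\qquad s'(u)=\beta\tanh\frac\beta2=\frac{\beta}{\sqrt{1+4u}}. \tag{1}$$

## 4 The Hermite Eigenstructure Ansatz for Non-Gaussian Data

**Plan.** We first reduce the error of the ansatz to an entropy deficit. We then explain why Poincaré data should have a small deficit, and state the two inequalities that the rest of the paper uses.

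Karkada et al. test their ansatz by plotting the overlaps of true and predicted eigenfunctions against their log-eigenvalues, looking for concentration on the diagonal. We measure the distance from that diagonal by
$$\operatorname{Err}(t)=\sum_{k,\alpha}w_{k\alpha}\Big|\log\frac{\lambda_k}{\bar\lambda_\alpha}\Big|,\qquad w_{k\alpha}=\bar\lambda_\alpha\langle\phi_k,\bar\phi_\alpha\rangle_\mu^2 .$$
The weights satisfy $\sum_\alpha w_{k\alpha}=\lambda_k$, so each mode counts in proportion to its share of the trace.

**Theorem 1 (The entropy deficit measures the error of the ansatz).** *Let $\mu$ be any centered measure with covariance $\Sigma$, let $t>0$, and put $\Delta=\bar S(t)-S(t)$. Then $\Delta\ge0$, with equality if and only if $\mu$ is Gaussian. If $\bar\lambda_{(k)}$ is the $k$-th largest predicted eigenvalue, then*
$$\Delta\le\operatorname{Err}(t)\le\Delta+\sqrt{2\Delta},\qquad \sum_k\lambda_k\Big|\log\frac{\lambda_k}{\bar\lambda_{(k)}}\Big|\le\Delta+\sqrt{2\Delta}.$$

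*Proof sketch (full proof in Appendix B).* By Mehler's formula, the $w$-average of $\log(1/\bar\lambda_\alpha)$ involves only second moments of the data. It therefore equals $\bar S$, which makes $\Delta$ a relative entropy.

In particular, checking one statistic of the eigenvalues also certifies the eigenfunctions.

### 4.1 A ladder of eigenvalues and two theorems

On Gaussian data, multiplying an eigenfunction by $z_i$ raises or lowers $\alpha_i$ by one. The log-eigenvalue thus moves by exactly $\pm\beta_i$. This ladder is what gives the predicted eigenvalues their product form.

The size of a step can be defined for any data. Draw a pair $(j,k)$ with probability $\lambda_j\langle\phi_j,z_i\phi_k\rangle_\mu^2$, and set $D_i=\log(\lambda_j/\lambda_k)$. We will show that
$$\mathbb E\,D_i^2\le\beta_i^2\quad\text{for every }\mu, \tag{2}$$
$$\mathbb E\tanh^2(D_i/2)\ge\frac1{1+4\kappa\max_lu_l}\quad\text{for }\kappa\text{-Poincaré }\mu. \tag{3}$$
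So the steps are never longer on average than the Gaussian ones, and a Poincaré inequality keeps them from being too short. Both bounds are equalities for isotropic Gaussian data.

**Theorem 2 (The covariance nearly determines the entropy).** *If $\mu$ is $\kappa$-Poincaré, then for every $t>0$,*
$$\frac{\bar S(\kappa t)}{\kappa}\le S(t)\le\bar S(t).$$
*In particular $\Delta\le2t\log\kappa$, whatever the dimension and the covariance spectrum.*

*Proof sketch (full proof in Appendix C).* The derivative of the entropy in $u_i$ is $\mathbb E[D_i\tanh(D_i/2)]$. The bound (3) is effective only for the largest $u_i$. We therefore raise all the $u_i$ together from zero and freeze each one when it reaches its final value. The coordinates still moving are then always the largest.

For $t\le d_*$, the predicted entropy is $t\log(d_{\rm ent}/t)+O(t)$. So for fixed $\kappa$ and $1\le t\ll d_*$, the error $\operatorname{Err}(t)=O(t)$ is negligible next to the mean size of the log-eigenvalues. This holds even though the polynomial degrees involved, which are about $t$, may be nearly as large as $d_*$.

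For narrower kernels we still have $S\ge\bar S/\kappa$, and this factor can be attained. Uniform data on a circle have $\kappa=2$. Their spectrum is the law of a difference of two Poisson variables of mean $t/2$, so $S/\bar S\to1/2$ as $t\to\infty$.

**Theorem 3 (The spectrum concentrates around its entropy).** *If $\mu$ is $\kappa$-Poincaré, then for every $t>0$,*
$$\sum_k\lambda_k\big(\log(1/\lambda_k)-S(t)\big)^2\le V(t):=\sum_iu_i\beta_i^2+4\kappa t .$$

*Proof sketch (full proof in Appendix C).* We transfer the Poincaré inequality from the data to the spectrum, with the ladder steps playing the role of a gradient. Then we apply (2).

The first term of $V(t)$ is the exact value of the left side for Gaussian data.

## 5 The Covariance Predicts Learning Curves at Subexponential Sample Sizes

Our prediction is that, at each scale $t$ of the target, $n$ samples learn the Hermite modes whose eigenvalue is at least $1/n$:
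$$\bar{\mathcal E}(n)=\int\sum_\alpha\bar\lambda_\alpha(t)\,\mathbf 1\{\bar\lambda_\alpha(t)<1/n\}\;\nu(dt).$$
This depends on $\mu$ only through $\Sigma$. It is finite for the Laplace kernel, for which Karkada et al. observe that the HEA eigenvalues diverge.

**Theorem 4 (Gaussian universality at subexponential sample sizes).** *Fix $\kappa,\epsilon,A,p$ and a tolerance $\eta\in(0,1)$. There is a constant $c>0$, depending only on these, with the following property. For every $\kappa$-Poincaré $\mu$, every $\nu$, every rich kernel $K$ with constants $A,p$, and every $n$ with $1/c\le\log n\le c\,d_*$,*
$$\bar{\mathcal E}(n^{1+\eta})-\eta\;\le\;\sum_{k>n}\lambda_k(K_\nu)\;\le\;\mathcal E_{\rm opt}(n)\;\le\;\mathcal E_K(n)\;\le\;\bar{\mathcal E}(n^{1-\eta})+\eta .$$
*Here $\lambda_k(K_\nu)$ are the eigenvalues of $K_\nu$ on $L^2(\mu)$.*

*Proof sketch (full proof in Appendix D).* The risks lie between two averages of spectral tail sums. For $t\ll\log n$, Theorems 1 and 2 compare these with their Gaussian values. The remaining scales cannot be learned under either distribution.

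The theorem predicts the spectral tail of every radial kernel, together with the risk. It makes no assumption on the kernel's eigenfunctions. Since it is uniform in $\nu$, the target may become harder as $n$ grows. For a fixed Matérn target the risk tends to zero, and we can give its exact asymptotics.

**Corollary 5 (A closed-form learning curve).** *Fix $\kappa,\epsilon,A,p$ and a Matérn target with parameters $a,\sigma$. Take any sequence of $\kappa$-Poincaré measures, rich kernels and sample sizes $n\to\infty$ with $(\log d)^2\le\log n=o(d_*)$. Then*
$$\mathcal E_{\rm opt}(n)\sim\mathcal E_K(n)\sim\frac1{\Gamma(1+a)}\left(\frac{\log(d_{\rm ent}/\log n)}{2\sigma^2\log n}\right)^{a},$$
*where $\Gamma(\cdot)$ is Euler's gamma function.*

Throughout this range, the leading-order learning curve depends on the data through the single number $d_{\rm ent}$.

## 6 Universality Ends at Exponential Sample Sizes

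Outside the range of Theorem 4, learning is still governed by the true entropy.

**Proposition 6 (Entropy is log sample complexity).** *Let $\mu$ be $\kappa$-Poincaré and let the target have covariance $K_t$. For every $b>0$,*
$$\log n\le S(t)-2b\ \Longrightarrow\ \mathcal E_{\rm opt}(n)\ge1-V(t)/b^2-e^{-b},$$
$$\log n\ge S(t)+3b\ \Longrightarrow\ \mathcal E_{\rm opt}(n)\le V(t)/b^2+(4+3\epsilon^2)e^{-b}.$$

By Theorem 2, the covariance always locates $S(t)$ within a factor $\kappa$. The next theorem says when it does so exactly, to leading order.

**Theorem 7 (Only nearly Gaussian data remain universal).** *Fix $\kappa$ and $\epsilon$, and let $\mu_d$ be $\kappa$-Poincaré with covariance $I_d/d$. For $u,c>0$, consider the target with covariance $K_{ud}$ and the sample size $n=\lceil e^{cd}\rceil$. As $d\to\infty$, the following are equivalent.*

1. *$\mathcal E_{\rm opt}(n)-\bar{\mathcal E}(n)\to0$ for all $u$ and all $c\ne s(u)$.*
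2. *The Wasserstein distance $\mathsf W_2(\mu_d,\mathcal N(0,I_d/d))$ tends to zero.*

*If the coordinates of $z$ are independent with a fixed non-Gaussian law, then for every $c>0$ there is a $u$ for which $\mathcal E_{\rm opt}(n)\to0$ while $\bar{\mathcal E}(n)\to1$.*

Both results are proved in Appendix E. For example, the sphere and the solid cube both follow the Gaussian prediction while $\log n=o(d)$. The sphere continues to follow it at $n=e^{cd}$. The cube fails it for every $c>0$, however small.

## 7 Discussion

For radial Gaussian process targets, the meaning of "Gaussian enough" depends on the sample size. Below the exponential scale, a Poincaré inequality suffices. To remain universal across the exponential scale, isotropic data must actually be close to Gaussian.

Our results have three limitations. The spectral statements are trace-weighted, so they do not control individual eigenvalues far in the tail. The learning curves are averaged over targets and do not cover an arbitrary fixed labeling. Finally, the Poincaré condition excludes discrete and well-separated multimodal data, and we have not verified it for any image dataset. Theorem 1 does apply to such data, which makes the entropy deficit a natural quantity to measure on them.

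## Appendix A: Feature Space and Spectral Levels

In whitened coordinates the kernel is $\exp(-\frac12\sum_iu_i(z_i-z_i')^2)$. In Appendices A–C, $u$ may be any vector with positive entries. Let $\mathcal K$ be the integral operator on $L^2(\mu)$. Its quadratic form at $f$ is a Gaussian average of the squared modulus of the Fourier transform of $f\,d\mu$, so $\mathcal K$ is injective. Hence the $\phi_k$ form a basis and every $\lambda_k$ is positive.

### A.1 The feature map

Let $\mathcal F=L^2(\mathcal N(0,I_d))$, with variable $y$. Put $v_i=\sqrt{u_i}\,z_i$ and define $\psi(z)\in\mathcal F$ by
$$\psi(z)(y)=\exp(v\cdot y-|v|^2).$$
Then $\langle\psi(z),\psi(z')\rangle$ is the kernel, and $\psi(z)^2$ is the density of $\mathcal N(2v,I)$ with respect to $\mathcal N(0,I)$. Let $a_i=\partial/\partial y_i$, whose adjoint is $a_i^*=y_i-a_i$. Direct computation gives
$$a_i\psi=v_i\psi,\qquad\|a_i^*\psi\|^2=1+v_i^2,\qquad\partial_{z_i}\psi=\sqrt{u_i}(y_i-2v_i)\psi=\sqrt{u_i}(a_i^*-v_i)\psi. \tag{4}$$
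In particular, $\psi$ and the $d$ vectors $u_i^{-1/2}\partial_{z_i}\psi$ are orthonormal.

The feature covariance $\rho=\mathbb E[\psi\otimes\psi]$ has eigenvalues $\lambda_k$ and orthonormal eigenvectors $e_k=\lambda_k^{-1/2}\mathbb E[\phi_k\psi]$. They satisfy $\langle e_k,\psi\rangle=\sqrt{\lambda_k}\phi_k$. Thus each $\phi_k$ is bounded, and $\sum_k\lambda_k\phi_k^2=1$ almost surely.

For Gaussian data we write $\bar\rho$ and $\bar e_\alpha$. The $\bar e_\alpha$ form a basis of $\mathcal F$, because the exponentials span a dense subspace. The identity $\langle\bar e_\alpha,\psi(z)\rangle=\bar\lambda_\alpha^{1/2}\bar\phi_\alpha(z)$ holds for every $z$. Consequently
$$w_{k\alpha}=\lambda_k\langle e_k,\bar e_\alpha\rangle^2,\qquad\sum_\alpha w_{k\alpha}=\lambda_k,\qquad\sum_kw_{k\alpha}=\langle\bar e_\alpha,\rho\bar e_\alpha\rangle=\mathbb E[\bar\lambda_\alpha\bar\phi_\alpha(z)^2].$$

### A.2 Levels and tail sums

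Draw $(k,\alpha)$ from $w$, and define the levels
$$L=\log(1/\lambda_k),\qquad\tilde L=\log(1/\bar\lambda_\alpha).$$
Then $\mathbb EL=S$. The law of $\tilde L$ can also be generated by drawing $z$ and then drawing $\alpha$ with probability $\bar\lambda_\alpha\bar\phi_\alpha(z)^2$. For Gaussian data both levels equal
$$\bar L=\sum_i\Big(\log\frac1{1-q_i}+\beta_i\alpha_i\Big),$$
where the $\alpha_i$ are independent geometric variables with mean $u_i(1-q_i)$ and variance $u_i$.

Let $T(N)=\sum_{k>N}\lambda_k$, written $T_t(N)$ when $u=t\gamma$. Since $\lambda_k\le1/k$, for all $\ell$ and all $b>0$,
$$\mathbb P(L>\ell+b)-e^{-b}\le T(e^\ell)\le\mathbb P(L>\ell). \tag{5}$$

By Ky Fan's principle, $T(N)$ is the minimum of $\operatorname{Tr}[(1-\Pi)\rho]$ over projections $\Pi$ of rank at most $N$. The number $N_\ell$ of indices with $\bar\lambda_\alpha\ge e^{-\ell}$ is at most $e^\ell$. Projecting onto the corresponding $\bar e_\alpha$ gives
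$$T(e^\ell)\le T(N_\ell)\le\mathbb P(\tilde L>\ell). \tag{6}$$

The same principle shows that tail sums are concave functions of the operator. The entropy is also concave. Multiplying a kernel by $\exp(-\frac12(z-z')^\top\Omega(z-z'))$, with $\Omega\succeq0$, averages its operator over conjugations by the unitaries $e^{\mathrm i\xi\cdot z}$, $\xi\sim\mathcal N(0,\Omega)$. This can only increase the tail sums and the entropy. In particular, **$T_t(N)$ is nondecreasing in $t$.**

### A.3 Mehler's formula

For $0<r<1$, Mehler's formula gives $\sum_mr^mh_m(x)^2=(1-r^2)^{-1/2}e^{rx^2/(1+r)}$. Apply it with $r=q_i^{1-\zeta}$, and use $\tau_i^2=\coth(\beta_i/2)$. For $\zeta<1$, $\zeta\neq0$, we obtain
$$\mathbb E[e^{\zeta\tilde L}\mid z]=\exp\big(\zeta(c_\zeta+Q_\zeta(z))\big),\qquad Q_\zeta(z)=\sum_i\frac{z_i^2}{2\zeta}\Big(1-\frac{\tanh((1-\zeta)\beta_i/2)}{\tanh(\beta_i/2)}\Big). \tag{7}$$
The constant $c_\zeta$ depends only on $u$ and $\zeta$. Setting $z=0$ and using $\tilde L\ge0$ shows that $c_\zeta\ge0$. By concavity of $\tanh$ on $[0,\infty)$, the coefficients of $Q_\zeta$ lie in $[0,1/2]$. Hence $\sqrt{Q_\zeta}$ is $2^{-1/2}$-Lipschitz.

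## Appendix B: Proof of Theorem 1

Differentiating (7) at $\zeta=0$ shows that $\mathbb E[\tilde L\mid z]$ is an affine function of $z_1^2,\dots,z_d^2$. Its mean is therefore the same as for Gaussian data, so $\mathbb E\tilde L=\bar S$.

Put $w'_{k\alpha}=\bar\lambda_\alpha\langle e_k,\bar e_\alpha\rangle^2$. These weights sum to at most one, and we complete them to a probability distribution with an extra atom. The variable $Y=\tilde L-L=\log(w/w')$ satisfies $\mathbb Ee^{-Y}\le1$. So its negative part $Y_-$ is integrable, $S$ is finite, and
$$\Delta=\mathbb EY=\mathrm{KL}(w\|w')\ge0 .$$
By $\log x\le x-1$ and Pinsker's inequality,
$$\mathbb EY_-\le\sum(w'-w)_+\le\sqrt{\Delta/2}.$$
Since $\operatorname{Err}=\mathbb E|Y|=\Delta+2\mathbb EY_-$, the bounds on $\operatorname{Err}$ follow.

Integrating the second inequality of (6) over $\ell\ge0$ gives $\sum_k\lambda_k\log(1/\bar\lambda_{(k)})\le\bar S$. Thus the relative entropy of $(\lambda_k)$ with respect to $(\bar\lambda_{(k)})$ is at most $\Delta$. The same Pinsker argument gives the bound for the sorted eigenvalues.

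Suppose that $\Delta=0$. Then $\lambda_k=\bar\lambda_\alpha$ whenever $\langle e_k,\bar e_\alpha\rangle\ne0$, so $\bar\rho e_k=\lambda_ke_k$ for all $k$. Both operators have trace one, so $\rho=\bar\rho$. If $M_f$ is multiplication by a bounded function $f(y)$, then
$$\operatorname{Tr}(\rho M_f)=\mathbb Ef(2v+g),\qquad g\sim\mathcal N(0,I)\text{ independent of }v. \tag{8}$$
Hence $2v+g$ has the same law as it does for Gaussian data. Dividing characteristic functions shows that $\mu$ is Gaussian. The converse is immediate. ∎

## Appendix C: Proofs of Theorems 2 and 3

Fix a coordinate $i$ and write $Z_{jk}=\langle\phi_j,z_i\phi_k\rangle_\mu$. The weights $\lambda_jZ_{jk}^2$ that define $D_i$ sum to $\sum_j\lambda_j\mathbb E[z_i^2\phi_j^2]=1$. When averaging an even function of $D_i$, we may replace them by $\frac12(\lambda_j+\lambda_k)Z_{jk}^2$.

We will use the following consequence of the Poincaré inequality (Gromov & Milman, 1983). For every 1-Lipschitz $g$, with $C$ a universal constant,
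$$\mathbb P(g-\mathbb Eg>b)\le Ce^{-b/(C\sqrt\kappa)}. \tag{9}$$
In particular, Poincaré data have finite moments of all orders.

### C.1 The steps are not too long: proof of (2)

The operator $a_i$ is closed. By (4), $e_k$ lies in its domain and
$$a_ie_k=\sqrt{u_i/\lambda_k}\;\mathbb E[z_i\phi_k\psi]=\sqrt{u_i}\sum_j\sqrt{\lambda_j/\lambda_k}\,Z_{jk}\,e_j. \tag{10}$$
Bessel's inequality then gives
$$u_i\,\mathbb Ee^{D_i}=\sum_k\langle a_ie_k,\rho\,a_ie_k\rangle=\mathbb E\sum_k\langle e_k,a_i^*\psi\rangle^2\le\mathbb E\|a_i^*\psi\|^2=1+u_i .$$
Also $\mathbb Ee^{-D_i}=\sum_{j,k}\lambda_kZ_{jk}^2=1$. Hence $\mathbb E\cosh D_i\le1+1/(2u_i)=\cosh\beta_i$. The function $x\mapsto\cosh\sqrt x$ is convex and increasing, so Jensen's inequality gives (2).

### C.2 The steps are not too short: proof of (3)

Let $\theta=\max_lu_l$. For a bounded symmetric operator $G$ on $\mathcal F$, put $g(z)=\langle\psi,G\psi\rangle$. Then $\partial_lg=2\langle\partial_{z_l}\psi,G\psi\rangle$. Bessel's inequality for the orthonormal family found after (4) gives
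$$\|G\psi\|^2\ge g^2+\sum_l\frac{(\partial_lg)^2}{4u_l}\ge g^2+\frac{|\nabla g|^2}{4\theta}.$$
Taking expectations and applying the Poincaré inequality,
$$\operatorname{Tr}(\rho G^2)\ge\Big(1+\frac1{4\kappa\theta}\Big)\operatorname{Var}g. \tag{11}$$

Now fix an integer $M$ and choose
$$G=\sum_{j,k\le M}\frac{2\sqrt{\lambda_j\lambda_k}}{\lambda_j+\lambda_k}Z_{jk}\;e_j\otimes e_k,\qquad b_M=\sum_{j,k\le M}\frac{2\lambda_j\lambda_k}{\lambda_j+\lambda_k}Z_{jk}^2 .$$
Substitution shows that $\operatorname{Tr}(\rho G^2)=b_M$ and $\mathbb E[z_ig]=b_M$. Since $z_i$ has mean zero and variance one, $\operatorname{Var}g\ge b_M^2$. So (11) gives $b_M\le4\kappa\theta/(1+4\kappa\theta)$.

Finally,
$$\frac{2\lambda_j\lambda_k}{\lambda_j+\lambda_k}=\frac{\lambda_j+\lambda_k}2\Big(1-\tanh^2\frac{\log(\lambda_j/\lambda_k)}2\Big),$$
so $b_M\to1-\mathbb E\tanh^2(D_i/2)$ as $M\to\infty$. This proves (3).

### C.3 The derivative of the entropy

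We claim that, along any piecewise linear path of positive vectors $u$ with nondecreasing entries,
$$S(\text{end})-S(\text{start})=\int\sum_i\mathbb E\big[D_i\tanh(D_i/2)\big]\,du_i. \tag{12}$$

Define $\Psi_m:\mathcal F\to L^2(\mu)$ by $\Psi_mf=z_i^m\langle f,\psi\rangle$. For $m\le2$ these operators are Hilbert–Schmidt, and they are continuous in $u$ in that norm by dominated convergence. Differentiating the kernel in $u_i$ multiplies it by $-\frac12(z_i-z_i')^2$. Thus $\mathcal K$ is continuously differentiable in trace norm, with
$$\partial_{u_i}\mathcal K=\Psi_1\Psi_1^*-\tfrac12(\Psi_2\Psi_0^*+\Psi_0\Psi_2^*),\qquad\langle\phi_j,(\partial_{u_i}\mathcal K)\phi_j\rangle=\sum_k(\lambda_k-\lambda_j)Z_{jk}^2 .$$

For $\varphi\in C^1[0,1]$ with $\varphi(0)=0$, we have $\partial\operatorname{Tr}\varphi(\mathcal K)=\operatorname{Tr}[\varphi'(\mathcal K)\,\partial\mathcal K]$. This holds for polynomials, and it extends by uniform approximation of $\varphi'$. Take $\varphi_\eta(\lambda)=\int_0^\lambda\log\frac{1+\eta}{x+\eta}\,dx$ with $\eta>0$. Symmetrizing the absolutely convergent double sum gives
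$$\partial_{u_i}\operatorname{Tr}\varphi_\eta(\mathcal K)=\frac12\sum_{j,k}Z_{jk}^2(\lambda_j-\lambda_k)\log\frac{\lambda_j+\eta}{\lambda_k+\eta}.$$
As $\eta\downarrow0$, the right side increases to $\mathbb E[D_i\tanh(D_i/2)]$. Meanwhile $\operatorname{Tr}\varphi_\eta(\mathcal K)$ increases to $S+1$, which is finite by Theorem 1. Monotone convergence proves (12).

### C.4 Proof of Theorem 2

The upper bound is part of Theorem 1. For the lower bound, use the path $u_i(\theta)=\min(t\gamma_i,\theta)$ for $0<\theta\le t\gamma_1$. Along it, $\max_lu_l(\theta)=\theta$.

We have $D\tanh(D/2)=\Phi(\tanh^2(D/2))$, where
$$\Phi(x)=2\sqrt x\operatorname{artanh}\sqrt x=2\sum_{m\ge1}\frac{x^m}{2m-1}$$
is convex and increasing. By Jensen's inequality, (3) and (1),
$$\mathbb E[D_i\tanh(D_i/2)]\ge\Phi\Big(\frac1{1+4\kappa\theta}\Big)=s'(\kappa\theta).$$
Coordinate $i$ moves at unit speed until $\theta=t\gamma_i$. Apply (12), discard the nonnegative initial entropy, and let the starting value of $\theta$ tend to zero:
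$$S(t)\ge\sum_i\int_0^{t\gamma_i}s'(\kappa\theta)\,d\theta=\frac{\bar S(\kappa t)}\kappa .$$

With $x=\beta/2$, differentiating (1) gives
$$-u\,s''(u)=\tanh x\,(\tanh x+x\operatorname{sech}^2x)\in[0,2].$$
So $s$ is concave and $s'(\theta)-s'(\kappa\theta)\le2\log\kappa$. Integrating this over $[0,t\gamma_i]$ and summing over $i$ gives $\Delta\le2t\log\kappa$. ∎

### C.5 Proof of Theorem 3

For $M>0$ put $F_k=(M+\log\lambda_k)_+$, and let $F=\sum_kF_k\,e_k\otimes e_k$. This operator has finite rank. With $g=\langle\psi,F\psi\rangle$,
$$\operatorname{Var}\min(L,M)=\operatorname{Tr}(\rho F^2)-(\operatorname{Tr}\rho F)^2=\mathbb E\big[\|F\psi\|^2-g^2\big]+\operatorname{Var}g .$$

Put $r_i=(a_i-v_i)F\psi$. For fixed $z$, apply the Gaussian Poincaré inequality under $\mathcal N(2v,I)$ to the function $y\mapsto(F\psi)(y)/\psi(y)$. It gives
$$\|F\psi\|^2-g^2\le\sum_i\|r_i\|^2 .$$
By (4), $\partial_ig=2\sqrt{u_i}\langle\psi,r_i\rangle$. The Poincaré inequality for $\mu$ therefore gives
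$$\operatorname{Var}g\le4\kappa\sum_iu_i\,\mathbb E\|r_i\|^2 .$$

By (10), $r_i$ lies in the closed span of the $e_j$. Expanding $z_i\phi_j=\sum_kZ_{jk}\phi_k$ in $L^2(\mu)$, we find
$$\langle e_j,r_i\rangle=\sqrt{u_i\lambda_j}\sum_k(F_k-F_j)Z_{jk}\,\phi_k .$$
Since $|F_k-F_j|\le|\log(\lambda_j/\lambda_k)|$, inequality (2) gives $\mathbb E\|r_i\|^2\le u_i\mathbb ED_i^2\le u_i\beta_i^2$. Therefore
$$\operatorname{Var}\min(L,M)\le\sum_i(1+4\kappa u_i)\,u_i\beta_i^2 .$$
To finish, use $u_i\beta_i^2\le u_i(2\cosh\beta_i-2)=1$ and let $M\to\infty$. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 5

Write $R=\log n$. In this appendix $\mathcal K_t$ is the operator of $K_t$, and $\mathcal K$ is the operator of the learner's kernel.

### D.1 From spectra to risk

**Lower bound.** We use the argument of Micchelli & Wahba (1981). The posterior mean lies in the span of the $n$ functions $K_\nu(\cdot,x_j)$, and this span is independent of $f_*$. Ky Fan's principle and the concavity of tail sums give
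$$\mathcal E_{\rm opt}(n)\ge\sum_{k>n}\lambda_k(K_\nu)\ge\int T_t(n)\,\nu(dt). \tag{13}$$

**Upper bound.** We use a leave-one-out argument, as in Zhang (2003). Suppose that $K(x,x)\le1$ and $\delta\ge1$, and put $m=(n+1)/\delta$. Fit KRR to $n+1$ samples. Every leverage is at most $1/(1+\delta)$, so each leave-one-out residual is at most $1+1/\delta$ times the training residual in absolute value. The mean squared training residual is at most the normalized KRR objective at any fixed $g$. Conditionally on $f_*$, the $n$-sample estimator therefore satisfies
$$\mathbb E\|\hat f-f_*\|_\mu^2+\epsilon^2\le(1+1/\delta)^2\Big(\epsilon^2+\inf_g\big\{\|f_*-g\|_\mu^2+\|g\|_K^2/m\big\}\Big).$$
The infimum equals $\langle f_*,(1+m\mathcal K)^{-1}f_*\rangle_\mu$. Averaging over $f_*$,
$$\text{risk}\le\int B_t\,\nu(dt)+\frac{3(1+\epsilon^2)}\delta,\qquad B_t=\operatorname{Tr}[\mathcal K_t(1+m\mathcal K)^{-1}]\le1. \tag{14}$$

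**Rich kernels.** Let $K$ be rich, $R\ge1$, $\delta=e^{\sqrt R}$ and $t\le e^{\sqrt R}$. Put $N=e^{R-(2p+3)\sqrt R}$. We claim that
$$B_t\le T_t(N)+R^{-1/2}\,\mathbf 1\{t<R^{-1/2}\}+(1+3^p/A)\,e^{-\sqrt R}. \tag{15}$$

Let $I$ be the interval of length $e^{-\sqrt R}$ that starts at $\max(t,R^{-1/2})$. Let $\psi_I$ be the uniform average of the feature maps $\psi_{t'}$ over $t'\in I$. By richness and Jensen's inequality, the kernel $K-\omega\langle\psi_I,\psi_I\rangle$ is positive semidefinite, where
$$\omega=A3^{-p}e^{-(2p+1)\sqrt R}.$$
So $g_k=\langle e_k,\psi_I\rangle$ satisfies $\|g_k\|_K^2\le1/\omega$, where the $e_k$ are the eigenvectors at scale $t$.

With $f_k=\langle e_k,\psi_t\rangle$, we have $B_t=\sum_k\inf_g\{\|f_k-g\|_\mu^2+\|g\|_K^2/m\}$. Choose $g=g_k$ for $k\le N$ and $g=0$ otherwise. This gives
$$B_t\le T_t(N)+\mathbb E\|\psi_t-\psi_I\|^2+\frac N{m\omega}.$$
For $t'\ge t$,
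$$\|\psi_t-\psi_{t'}\|^2=2-2e^{-(\sqrt{t'}-\sqrt t)^2|x|^2/2}\le(t'-t)|x|^2 .$$
Since $\mathbb E|x|^2=1$, (15) follows.

### D.2 Comparing the true and Gaussian levels

For every $\xi>0$ we claim that
$$\big|\mathbb Ee^{-\xi L}-\mathbb Ee^{-\xi\bar L}\big|\le\xi(\Delta+\sqrt{2\Delta})+2\sqrt{\kappa\xi}. \tag{16}$$
By Theorem 1, replacing $L$ with $\tilde L$ costs at most the first term. Next use (7) with $\zeta=-\xi$, and write $Q=Q_\zeta$. The Poincaré inequality gives
$$\mathbb E\big(\sqrt Q-\sqrt{\mathbb EQ}\big)^2\le2\operatorname{Var}\sqrt Q\le\kappa .$$
The function $x\mapsto e^{-\xi(c_\zeta+x^2)}$ is $\sqrt\xi$-Lipschitz. So $\mathbb Ee^{-\xi\tilde L}$ is within $\sqrt{\kappa\xi}$ of $e^{-\xi(c_\zeta+\mathbb EQ)}$. The same holds for Gaussian data, with the same value of $\mathbb EQ$. This proves (16).

### D.3 Proof of Theorem 4

Note that $\bar{\mathcal E}(n)=\int\mathbb P(\bar L_t>R)\,\nu(dt)$. By (13) and (14), it suffices to find $c$ such that, for every $t$,
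$$T_t(n)\ge\mathbb P(\bar L_t>(1+\eta)R)-\eta/2,\qquad B_t\le\mathbb P(\bar L_t>(1-\eta)R)+\eta/2. \tag{17}$$
If there is no such $c$, then there is a sequence of counterexamples with $R\to\infty$ and $\gamma_1R\to0$. Put
$$t_0=\max\Big(\sqrt R,\ \frac R{\sqrt{\log(1/(\gamma_1R))}}\Big).$$
Then $t_0\to\infty$ and $t_0=o(R)$. After passing to a subsequence, one of the following two cases holds throughout.

**Case $t\le t_0$.** Theorem 2 gives $\Delta=o(R)$. Apply (16) with $\xi=j/R$ for each positive integer $j$. The variables $e^{-L/R}$ and $e^{-\bar L/R}$ take values in $[0,1]$ and have asymptotically equal moments. Along a further subsequence, $L/R$ and $\bar L/R$ therefore converge in law to the same variable $Y\in[0,\infty]$. By (5), (15) and the portmanteau theorem,
$$\liminf T_t(n)\ge\mathbb P(Y>1+\eta/2)\ge\limsup\mathbb P(\bar L>(1+\eta)R),$$
$$\limsup B_t\le\mathbb P(Y\ge1-\eta/2)\le\liminf\mathbb P(\bar L>(1-\eta)R).$$
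So (17) holds eventually.

**Case $t>t_0$.** First consider the scale $t_0$. There $\beta_i\ge\log(1/u_i)\ge\log(1/(\gamma_1R))$, and $|\alpha|$ has mean $(1-o(1))t_0$ and variance $t_0$. Hence $\bar L_{t_0}/R\to\infty$ in probability. The moment comparison of the first case gives $L_{t_0}/R\to\infty$ as well.

By (5), $T_{t_0}(n)\to1$, and by monotonicity $T_t(n)\to1$. The same holds for Gaussian data, so (5) gives $\mathbb P(\bar L_t>R)\to1$. Since $B_t\le1$, (17) again holds eventually.

Both cases contradict the choice of the sequence. ∎

### D.4 Proof of Corollary 5

Put $\Lambda=\log(d_{\rm ent}/R)$ and $t_n=R/\Lambda$. The hypotheses give $\Lambda\to\infty$ and $\Lambda\le\log d\le\sqrt R$. Thus $\sqrt R\le t_n=o(R)$. Fix $\eta\in(0,1/2)$ and let $t_\pm=(1\pm\eta)t_n$.

At both scales $t_\pm$ we have $u_1\to0$. For $u\le1$, $s(u)=u\log(1/u)+O(u)$. Together with Theorem 2, this shows that both $S(t_\pm)$ and $\bar S(t_\pm)$ equal
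$$t_\pm\log(d_{\rm ent}/t_\pm)+O(t_n)=(1\pm\eta+o(1))R. \tag{18}$$

At these scales, uniformly for $0\le\zeta\le R^{-3/4}$, we also have
$$\sum_iu_i\beta_i^2e^{\zeta\beta_i}=O(R\log d)=O(R^{3/2}). \tag{19}$$
To see this, use $\beta_i\le\log(2+1/u_i)$. The terms with $\gamma_i\ge d^{-4}$ have $\beta_i\le5\log d$ and $e^{\zeta\beta_i}=O(1)$, while $\sum_iu_i\beta_i=O(R)$. Each remaining term is $O(\sqrt{u_i})=O(\sqrt R/d^2)$, and $R\le d$, so these terms sum to $O(1)$.

**Lower bound.** By (19), $V(t_+)=o(R^2)$. Theorem 3, (18) and (5) then give $T_{t_+}(n)\to1$. By monotonicity and (13),
$$\mathcal E_{\rm opt}(n)\ge(1-o(1))\,\nu((t_+,\infty)).$$

**Upper bound.** Work at scale $t_-$, with $\zeta=R^{-3/4}$. The second derivative of $\zeta'\mapsto\log\mathbb Ee^{\zeta'\bar L}$ is $\sum_i\beta_i^2r_i/(1-r_i)^2$, where $r_i=q_i^{1-\zeta'}$. For $0\le\zeta'\le\zeta$ we have $r_i\le u_ie^{\zeta'\beta_i}$ and eventually $r_i\le1/2$. So the second derivative is $O(R^{3/2})$ by (19).

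Jensen's inequality, applied to (7) for Gaussian data, now gives
$$c_\zeta+\mathbb EQ_\zeta\le\zeta^{-1}\log\mathbb Ee^{\zeta\bar L}\le\bar S(t_-)+O(R^{3/4})=(1-\eta+o(1))R .$$
In particular $\mathbb EQ_\zeta\le R$ eventually. Applying (9) to $\sqrt{Q_\zeta}$ shows that the event $Q_\zeta>\mathbb EQ_\zeta+\eta R/3$ has probability $e^{-\Omega(\sqrt R)}$.

Off this event, (7), Markov's inequality and $\log N=(1-o(1))R$ give, eventually,
$$\mathbb P(\tilde L>\log N\mid z)\le e^{-\zeta\eta R/3}.$$
By (6) and monotonicity, $T_t(N)\le e^{-\Omega(R^{1/4})}$ for all $t\le t_-$. The Matérn measure gives mass $e^{-\Omega(\sqrt R)}$ to $(0,R^{-1/2})$. Hence (14) and (15) give
$$\mathcal E_K(n)\le\nu((t_-,\infty))+e^{-\Omega(R^{1/4})}.$$

Finally, $\nu((t,\infty))\sim(2\sigma^2t)^{-a}/\Gamma(1+a)$ as $t\to\infty$. Since $t_n\le R$, the error term is negligible. Letting $\eta\downarrow0$ completes the proof. ∎

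## Appendix E: Proofs of Proposition 6 and Theorem 7

### E.1 Proof of Proposition 6

If $\log n\le S-2b$, then (13) and (5) give $\mathcal E_{\rm opt}(n)\ge\mathbb P(L>S-b)-e^{-b}$.

If $\log n\ge S+3b$, apply (14) with $K=K_t$ and $\delta=e^b$. Then $m\ge e^{S+2b}$, and
$$B_t=\sum_k\frac{\lambda_k}{1+m\lambda_k}\le\mathbb P(L>S+b)+e^{-b}.$$
In both cases, Theorem 3 and Chebyshev's inequality finish the proof. ∎

### E.2 Proof of Theorem 7

At $t=ud$ we have $\bar S=d\,s(u)$ and $V=O(d)$. So $\bar{\mathcal E}(n)\to\mathbf 1\{c<s(u)\}$ for $c\ne s(u)$. By Proposition 6, along any subsequence on which $S(ud)/d$ converges, $\mathcal E_{\rm opt}(n)$ tends to one for $c$ below the limit and to zero for $c$ above it. Statement 1 is therefore equivalent to
$$\Delta(ud)=o(d)\quad\text{for every }u>0. \tag{20}$$
Write $\mathsf W$ for the distance in statement 2.

**(20) implies $\mathsf W\to0$.** By Appendix B, $\Delta=\operatorname{Tr}\rho(\log\rho-\log\bar\rho)$. Quantum relative entropy does not increase under a measurement (Lindblad, 1975). Measuring the variable $y$ and using (8),
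$$\mathrm{KL}\big(\operatorname{law}(2\sqrt u\,z+g)\,\big\|\,\mathcal N(0,(1+4u)I)\big)\le\Delta .$$
Talagrand's (1996) inequality states that $\mathsf W_2^2(P,G)\le2\varsigma^2\,\mathrm{KL}(P\|G)$ for $G=\mathcal N(0,\varsigma^2I)$. Adding $g$ moves a distribution by at most $\sqrt d$ in $\mathsf W_2$. The triangle inequality thus gives
$$2\sqrt{ud}\;\mathsf W\le2\sqrt d+\sqrt{2(1+4u)\Delta}.$$
Under (20), $\limsup\mathsf W\le u^{-1/2}$ for every $u$, so $\mathsf W\to0$.

**$\mathsf W\to0$ implies (20).** Let $H(v)$ be the spectral entropy of the kernel $e^{-|v-v'|^2/2}$ under the law of a random vector $v$. We use two properties of $H$.

- If $P$ is a matrix with $\|P\|\le1$, then $H(Pv)\le H(v)$. This follows from Appendix A.2 with $\Omega=I-P^\top P$.
- For a pair of random vectors, $H((v_1,v_2))\le H(v_1)+H(v_2)$. This is subadditivity of von Neumann entropy, since the feature map of the pair is a tensor product of unit vectors.

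Choose a centered vector $e$ such that $z+e$ is standard Gaussian and $\mathbb E|e|^2=d\,\mathsf W^2$. For $\theta\in(0,1)$, the contraction $P=(\sqrt\theta\,I,\sqrt{1-\theta}\,I)$ maps
$$\Big(\sqrt u\,z,\ \sqrt{\tfrac{\theta u}{1-\theta}}\;e\Big)\quad\text{to}\quad\sqrt{\theta u}\,(z+e).$$
Bound the entropy of the second component by Theorem 1, applied on its span, and by the concavity of $s$. The two properties then give
$$d\,s(\theta u)\le S(ud)+d\,s\Big(\frac{\theta u}{1-\theta}\mathsf W^2\Big).$$
Dividing by $d$, letting $d\to\infty$ and then letting $\theta\uparrow1$ proves (20).

**Independent coordinates.** The kernel operator is a tensor power, so $S(ud)=d\,s_1(u)$, where $s_1$ is the spectral entropy of one coordinate. Theorem 1 gives $s_1(u)<s(u)$ for all $u$, and (12) shows that $s_1$ is continuous. The function $s$ increases continuously from $0$ to $\infty$. Given $c>0$, take $u$ slightly larger than $s^{-1}(c)$, so that $s_1(u)<c<s(u)$. Then $\mathcal E_{\rm opt}(n)\to0$ by Proposition 6, while $\bar{\mathcal E}(n)\to1$. ∎
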